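\documentclass[11pt,letterpaper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{float,algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Var}{\mathrm{Var}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}

\title{\bf Nonconvex sampling with MALA:\\ a short proof via the proximal sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mangoubi and Vishnoi bounded the warm-start mixing time of the Metropolis-adjusted Langevin algorithm (MALA) in terms of the Cheeger constant of a target that need not be logconcave. We prove their theorem in about two pages. Our proof drops their assumptions on third derivatives, fourth derivatives and tails, and it applies to the chain as it is run, with no lazy steps. It allows step sizes up to $d^{-1/4}$, ignoring a logarithm, which is the scale that Chen and Gatmiry reached for the lazy chain.

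The idea is to compare one step of MALA with one step of the proximal sampler. The log-likelihood ratio of the two steps has gradient $\nabla U(x)-\nabla U(y)$, so one Gaussian concentration inequality shows that it is rarely large. This gives a one-step recursion for the $\chi^2$-divergence. No Hamiltonian dynamics, stochastic calculus or conductance is used.
\end{abstract}

\tableofcontents

\section{Introduction}

Many computations in statistics and machine learning require samples from a high-dimensional density that is known only up to a constant factor. We study the following version of this task, in which no convexity is assumed.

\begin{problem}
Let $\pi\propto e^{-U}$ be a probability density on $\R^d$ and let $\epsilon>0$. Starting from a given random point $X_0$, use few evaluations of $U$ and $\nabla U$ to produce a point whose law is within $\epsilon$ of $\pi$ in total variation.
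\end{problem}

A standard method is the Metropolis-adjusted Langevin algorithm (MALA). It proposes a noisy gradient step of size $\eta$ and then accepts or rejects it so as to keep $\pi$ stationary. If rejections are not too frequent, one expects the chain to mix in about $\eta^{-2}\psi_\pi^{-2}$ steps, where $\psi_\pi$ is the Cheeger constant of $\pi$. The difficulty is to justify this for large $\eta$, since a direct Taylor estimate of the acceptance probability requires $\eta\lesssim d^{-1/2}$. The main theorem of Mangoubi and Vishnoi \cite[Theorem 5.1]{MV} allows $\eta$ up to about $d^{-1/3}$, under conditions on the third and fourth derivatives of $U$.

\paragraph{Our contributions.}
We give a short proof of that theorem, with explicit constants and for a wider range of step sizes (Theorem \ref{thm:main}). Earlier proofs estimate the rejection probability, deduce that the transition laws at nearby points overlap, convert the overlap into a conductance bound, and invoke the Lov\'asz--Simonovits theorem. We replace these four stages by one comparison with a Gibbs sampler. The proof occupies Sections \ref{sec:good}--\ref{sec:proof}. It relies on two classical inequalities, those of Cheeger and of Maurey and Pisier, and each is proved in a few lines in Appendix \ref{app}.

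\section{Previous results}

\paragraph{Previous results for MALA.}
The proof in \cite{MV} views a proposal as a leapfrog step and bounds its potential and kinetic energy errors term by term. For strongly logconcave targets, Chewi et al.\ \cite{CLACLR} obtained dimension dependence $d^{1/2}$ by comparing the proposal with the Langevin diffusion through Girsanov's theorem. Wu, Schmidler and Chen \cite{WSC} then found the optimal dependence on the condition number. Qin \cite{Qin} recently used the diffusion comparison to bound moments of the rejection probability without convexity, on the way to a spectral gap for strongly logconcave targets and a randomized step size.

The simplest earlier proof we know under the isoperimetric hypothesis of \cite{MV} is that of Chen and Gatmiry \cite{CG}. They show that lazy MALA mixes in $\tilde O((M\Upsilon)^{1/2}\psi_\pi^{-2})$ steps, where $M$ bounds the norm of $\nabla^2U$ and $\Upsilon\le Md$ bounds its trace. They control the moments of the energy error using four auxiliary moment bounds and an integration by parts in position and velocity jointly. An $s$-conductance argument and the theorem of \cite{LS} complete their proof. The rate $d^{1/2}\psi_\pi^{-2}$ is therefore not new here, and we do not recover their dependence on $\Upsilon$ or their better logarithmic factor. Table \ref{table} compares the methods.

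\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|c|}
\hline
 & assumptions & \# of steps & control of rejections & route to mixing\\
\hline
\cite{MV} & Cheeger, tails, $\nabla^3U$, $\nabla^4U$ & $d^{2/3}\psi_\pi^{-2}$ at best & Hamiltonian flow & conductance\\
\cite{CLACLR} & strong convexity & $d^{1/2}$ & Girsanov's theorem & $s$-conductance\\
\cite{CG} & Cheeger & $d^{1/2}\psi_\pi^{-2}$ & energy error moments & $s$-conductance\\
here & Cheeger & $d^{1/2}\psi_\pi^{-2}$ & Gaussian concentration & $\chi^2$ recursion\\
\hline
\end{tabular}
\caption{Warm-start analyses of MALA when $\nabla U$ is $1$-Lipschitz. Logarithms are omitted, as is the condition number in the second row.}\label{table}
\end{table}

\paragraph{Previous results for the proximal sampler.}
The Gibbs sampler we compare with is the proximal sampler of Lee, Shen and Tian \cite{LST}. Titsias and Papaspiliopoulos \cite{TP} had already observed that MALA arises from this Gibbs scheme by linearizing $U$ and integrating out the auxiliary variable. Its spectral gap under a Poincar\'e inequality is due to Chen, Chewi, Salim and Wibisono \cite{CCSW}. Lemma \ref{lem:gap} reproves that bound through maximal correlation, the viewpoint of \cite{CLY}. Andrieu and Power \cite{AP} use the same gradient estimate to avoid conductance for random walk Metropolis. The closest precursor of Lemma \ref{lem:good} is the work of Fan, Yuan and Chen \cite{FYC}, who use the Maurey--Pisier argument to implement the proximal sampler by approximate rejection sampling, at the same scale of step size.

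\paragraph{Other borrowed ideas.}
Controlling the Metropolis filter by means of a nearby reversible kernel is the idea of \cite{CLACLR}, building on \cite{BD}. The sub-Gaussian bound on $\nabla U$ in Lemma \ref{lem:step} and its proof are known \cite{Negrea,AC}. Our final recursion is a weak Poincar\'e inequality in the sense of \cite{RW,ALPW}. What we have not seen elsewhere is the use of the proximal sampler as the reference kernel in a mixing proof for MALA. This one choice removes the need for stochastic calculus, conductance and laziness.

\section{Algorithm}

Write $q(x,\cdot)$ for the density of $N(x-\frac12\eta^2\nabla U(x),\,\eta^2I_d)$.

\begin{algorithm}[H]
\caption{MALA}\label{alg}
\textbf{input:} oracles for $U$ and $\nabla U$, a step size $\eta>0$, a starting point $X_0$\\
\textbf{output:} a Markov chain $X_0,X_1,\ldots$
\begin{algorithmic}[1]
\For{$i=0,1,\ldots$}
\State Draw $V_i\sim N(0,I_d)$ and put $Y_i=X_i+\eta V_i-\frac12\eta^2\nabla U(X_i)$.
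\State With probability $\min\Big(1,\frac{\pi(Y_i)q(Y_i,X_i)}{\pi(X_i)q(X_i,Y_i)}\Big)$ put $X_{i+1}=Y_i$. Otherwise put $X_{i+1}=X_i$.
\EndFor
\end{algorithmic}
\end{algorithm}

This is Algorithm 1 of \cite{MV}.\footnote{There the Metropolis--Hastings ratio is expressed through $\mathcal H(x,v)=U(x)+\frac12\|v\|_2^2$. It equals $e^{\mathcal H(X_i,V_i)-\mathcal H(Y_i,\hat V)}$ with $\hat V=V_i-\frac\eta2(\nabla U(X_i)+\nabla U(Y_i))$. The sign of this exponent is misprinted in \cite{MV}.}
Let $K$ be its transition kernel. The measure $\pi(\mathrm dx)K(x,\mathrm dy)$ is the sum of a measure on the diagonal, which accounts for rejections, and a measure with the symmetric density
\begin{equation}\label{eq:k}
k(x,y):=\min\big(\pi(x)q(x,y),\ \pi(y)q(y,x)\big).
\end{equation}
In particular, $K$ is reversible with respect to $\pi$.

\section{Assumptions and notation}

\subsection{Smoothness assumption}

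\begin{assumption}[Lipschitz gradient]\label{ass}
$U$ is differentiable, and $\|\nabla U(x)-\nabla U(y)\|_2\le M\|x-y\|_2$ for all $x,y\in\R^d$.
\end{assumption}

\noindent By Taylor's formula, this implies
\begin{equation}\label{eq:shift}
\pi(x+\theta)\ \ge\ \pi(x)\,e^{-\theta^\top\nabla U(x)-M\|\theta\|_2^2/2}\qquad\text{for all }x,\theta\in\R^d .
\end{equation}

\subsection{Cheeger constant}

For a Borel set $S$, let $S_\delta$ be its closed $\delta$-neighborhood and let $\pi^+(S):=\liminf_{\delta\downarrow0}(\pi(S_\delta)-\pi(S))/\delta$. We assume that the Cheeger constant $\psi_\pi$ is positive. All we use about it is the inequality
\begin{equation}\label{eq:iso}
\pi^+(S)\ \ge\ \psi_\pi\,\pi(S)\qquad\text{whenever }\pi(S)<\tfrac12 ,
\end{equation}
which is immediate from the definition in \cite[Section 4.2]{MV}.

\subsection{Other notation}

The law of $X$ is $\mathcal L(X)$. The start is \emph{$\beta$-warm} if $\mathcal L(X_0)\le\beta\pi$ as measures, which forces $\beta\ge1$. For a bounded Borel function $f$ we write $\|f\|_\pi^2:=\int f^2\dd\pi$ and $Kf(x):=\int f(y)K(x,\mathrm dy)$. Throughout, $V$ is a standard Gaussian vector independent of everything else,
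\[
h:=\eta^2/2,\qquad\text{and}\qquad \phi\text{ is the density of }N(0,hI_d).
\]

\section{Main result}

\begin{theorem}[sampling]\label{thm:main}
Let $U$ satisfy Assumption \ref{ass}, let $X_0$ be $\beta$-warm, and let $0<\epsilon<1$. Take any step size
\begin{equation}\label{eq:eta}
0<\eta\le\tfrac17\,d^{-1/4}M^{-1/2}L^{-1/2},\qquad\text{where }L:=\log\frac{2\beta Md}{\epsilon\,\psi_\pi^2}.
\end{equation}
Then Algorithm \ref{alg} satisfies
\[
\|\mathcal L(X_i)-\pi\|_{\mathrm{TV}}\le\epsilon\qquad\text{for all }\ i\ \ge\ 60\,\eta^{-2}\psi_\pi^{-2}\log(\beta/\epsilon).
\]
\end{theorem}

\noindent Lemma \ref{lem:psi} shows that $\psi_\pi^2\le M$, so $L\ge\log2$.

Theorem \ref{thm:main} contains Theorem 5.1 of \cite{MV}. That theorem assumes in addition that the third and fourth derivatives are controlled by constants $C_3,C_4$ and the tails by a constant $\mathsf a$. For step sizes
\[
\eta\le\tilde O\Big(\min\big(C_3^{-1/3}d^{-1/6},\,d^{-1/3},\,C_4^{-1/4}\big)\min(1,M^{-1/2})\,[\log\log(1/\mathsf a)]^{-1}\Big),
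\]
it gives the same conclusion for all $i\ge\mathcal I$, where $\mathcal I=O\big((\eta^{-1}+\eta M)^2\psi_\pi^{-2}\log(\beta/\epsilon)\big)$.\footnote{The factor $\eta^{-1}+\eta M$ is printed in \cite{MV} with exponent $-2$, which would make $\mathcal I$ vanish as $\eta\to0$. Their conductance bound (Lemma 11.2) and their announced rate $d^{2/3}\psi_\pi^{-2}$ both correspond to the exponent $2$.}
These step sizes are at most $\tilde O(d^{-1/3}M^{-1/2})$, so they lie in the range \eqref{eq:eta}. Our number of steps is no larger than theirs, because $\eta^{-2}\le(\eta^{-1}+\eta M)^2$.

\begin{remark}
The logarithm $L$ is already present in the $\tilde O$ of \cite{MV}. Take $\epsilon\le\frac12$. The step size chosen in their Sections 7 and 12 satisfies $\eta\le c\,d^{-1/3}M^{-1/2}\alpha^{-1}$ for a small constant $c$, where $\alpha\ge\max(1,\log(\mathcal I\beta/\epsilon))$. Since $\mathcal I\ge\eta^{-2}\psi_\pi^{-2}\ge Md^{2/3}\psi_\pi^{-2}$, we have $L\le2\alpha$. Hence \eqref{eq:eta} holds once $c\le\frac1{10}$.
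\end{remark}

The companion result of \cite{MV} on constrained optimization concerns a different chain, and we do not treat it.

\section{Technical overview}

\paragraph{Splitting the proposal.}
From a point $x$, the proximal sampler draws $z\sim N(x,hI_d)$ and then draws $y$ from the density proportional to $e^{-U(y)}\phi(y-z)$. If $U$ is replaced by its linearization at $x$, the second draw becomes $y\sim N(z-h\nabla U(x),hI_d)$, and $y$ is then exactly a MALA proposal. Let $\rho$ be the likelihood ratio of the exact step to the linearized one.

\paragraph{Bounding the likelihood ratio.}
Up to sign and a normalizing constant, $\log\rho$ is the first-order Taylor remainder of $U$. This remainder can be as large as $hMd$, but after normalization only its fluctuations matter. Its gradient in $y$ has norm at most $M\|y-x\|_2\approx M\sqrt{hd}$, and the second draw has variance $h$ in each direction. The fluctuations are therefore of order $hM\sqrt d$, which is small under \eqref{eq:eta} (Lemma \ref{lem:good}).

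\paragraph{Bounding the mixing time.}
The proximal sampler is reversible, so the bound on $\rho$ applies to both terms of the minimum \eqref{eq:k}. Thus, outside a rare set, the accepted moves of MALA dominate a constant fraction of the moves of the proximal sampler. One step of a reversible chain lowers the $\chi^2$-divergence by an average conditional variance. For the proximal sampler this variance is bounded below in terms of $\psi_\pi$ (Lemma \ref{lem:gap}), and the domination transfers the bound to MALA.

\section{Defining the two laws and the good set}\label{sec:good}

Let $\nu:=\pi*\phi$. Define two positive probability densities on $(\R^d)^3$:
\begin{align*}
P(x,z,y)&:=\pi(x)\,\phi(z-x)\cdot\frac{\pi(y)\,\phi(y-z)}{\nu(z)},\\
Q(x,z,y)&:=\pi(x)\,\phi(z-x)\cdot\phi\big(y-z+h\nabla U(x)\big).
\end{align*}
We use the same letters for the corresponding laws, and write $(X,Z,Y)$ for the coordinates.

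The density $P$ is symmetric in $x$ and $y$. Under $P$, the points $X$ and $Y$ are conditionally independent given $Z$. Also $Y\sim\pi$, and given $Y$ we have $Z\sim N(Y,hI_d)$.

Under $Q$, we have $X\sim\pi$ and $Y$ is a MALA proposal from $X$, because the two Gaussian variances add up to $\eta^2$:
\begin{equation}\label{eq:marginal}
\int Q(x,z,y)\dd z=\pi(x)\,q(x,y).
\end{equation}

\begin{definition}
Let $\rho:=P/Q$. The good set is $G:=\{(x,z,y):\ \rho(x,z,y)\le e\text{ and }\rho(y,z,x)\le e\}$.
\end{definition}

By the symmetry of $P$, both $Q(x,z,y)$ and $Q(y,z,x)$ are at least $P(x,z,y)/e$ on $G$. Integrating over $z$ and using \eqref{eq:k} and \eqref{eq:marginal}, we obtain
\begin{equation}\label{eq:dom}
k(x,y)\ \ge\ \frac1e\int \mathbf 1_G(x,z,y)\,P(x,z,y)\dd z .
\end{equation}

\section{Bounding the variance in terms of the Cheeger constant}

\begin{lemma}\label{lem:psi}
$\psi_\pi^2\le M$.
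\end{lemma}

\begin{proof}
For every real $a$ we have $\int e^{-at-Mt^2/2}\dd t\ge2/\sqrt M$. So \eqref{eq:shift} gives $\int\pi(x+te_1)\dd t\ge2\pi(x)/\sqrt M$, where $e_1$ is the first basis vector. Integrating over a hyperplane $\{x_1=b\}$ shows that the density of the first coordinate under $\pi$ is at most $\sqrt M/2$. Now apply \eqref{eq:iso} to half-spaces $\{x_1\le b\}$ whose measure increases to $\frac12$.
\end{proof}

\begin{lemma}[variance of a proximal step]\label{lem:gap}
Suppose that $hM\le1$, and put $\gamma:=h\psi_\pi^2/5$. For all bounded Borel functions $f$ and $w$ with $\int f\dd\pi=0$,
\[
\E_P\big[(f(Y)-w(X))^2\big]\ \ge\ \gamma\,\|f\|_\pi^2 .
\]
\end{lemma}

\begin{proof}
Let $g(z):=\E_P[f(Y)\mid Z=z]$ and $A:=\E_P[g(Z)^2]$. By conditional independence, $g(Z)$ is also the conditional expectation of $f(Y)$ given $(X,Z)$. Hence
\[
\E_P\big[(f(Y)-w(X))^2\big]\ \ge\ \E_P\big[(f(Y)-g(Z))^2\big]=\|f\|_\pi^2-A .
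\]
To bound $A$, let $u(y):=\E_P[g(Z)\mid Y=y]=\E\,g(y+\sqrt hV)$. This function is bounded, smooth and Lipschitz, and $\int u\dd\pi=0$. Differentiating the Gaussian density gives
\[
\sqrt h\,\nabla u(y)=\E\big[(g(y+\sqrt hV)-u(y))\,V\big].
\]
Pairing with a unit vector and applying Cauchy--Schwarz, we get $h\|\nabla u(y)\|_2^2\le\Var_P(g(Z)\mid Y=y)$. Cheeger's inequality (Lemma \ref{lem:cheeger}) now yields
\[
\tfrac14h\psi_\pi^2\,\|u\|_\pi^2\ \le\ h\int\|\nabla u\|_2^2\dd\pi\ \le\ A-\|u\|_\pi^2 .
\]
On the other hand, $A=\E_P[f(Y)g(Z)]=\int fu\dd\pi$. Therefore
\[
A^2\le\|f\|_\pi^2\,\|u\|_\pi^2\le\frac{\|f\|_\pi^2\,A}{1+h\psi_\pi^2/4}.
\]
Since $h\psi_\pi^2\le1$ by Lemma \ref{lem:psi}, it follows that $A\le(1-\gamma)\|f\|_\pi^2$.
\end{proof}

\section{Probability of the good set}

\begin{lemma}[length of a proposal]\label{lem:step}
If $hM\le1$, then $\E_Q\exp\Big(\dfrac{\|Y-X\|_2^2}{12hd}\Big)\le\sqrt2$.
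\end{lemma}

\begin{proof}
Integrating \eqref{eq:shift} over $x$ gives $\E_Q\,e^{-\theta^\top\nabla U(X)}\le e^{M\|\theta\|_2^2/2}$ for every $\theta$. Under $Q$, the increment $Y-X$ has the law of $\sqrt{2h}\,V-h\nabla U(X)$, so
\[
\E_Q\,e^{\theta^\top(Y-X)}\le e^{(2h+h^2M)\|\theta\|_2^2/2}\le e^{3h\|\theta\|_2^2/2}.
\]
Average over $\theta\sim N(0,\frac1{6hd}I_d)$. The left side becomes the expectation in the lemma, and the right side becomes $(1-\frac1{2d})^{-d/2}\le\sqrt2$.
\end{proof}

\begin{lemma}[likelihood ratio]\label{lem:good}
Suppose that $p:=(5hM\sqrt d)^{-1}\ge1$. Then $P(G^c)\le8e^{-p}$.
\end{lemma}

\begin{proof}
From the definitions of $P$ and $Q$,
\[
\nabla_y\log\rho(x,z,y)=-\nabla U(y)-\frac{y-z}h+\frac{y-z+h\nabla U(x)}h=\nabla U(x)-\nabla U(y),
\]
and this has norm at most $M\|y-x\|_2$. The pair $(X,Z)$ has the same law under $P$ and $Q$. Thus $\E_Q[\rho\mid X,Z]=1$, and Jensen's inequality gives $\E_Q[\log\rho\mid X,Z]\le0$.

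Under $Q$, the conditional law of $Y$ given $(X,Z)$ is Gaussian with covariance $hI_d$. Apply the Maurey--Pisier inequality (Lemma \ref{lem:MP}) conditionally to $F=p\log\rho(X,Z,\cdot)$, whose mean is nonpositive, and then average over $(X,Z)$:
\[
\E_Q[\rho^p]\ \le\ \E_Q\exp\big(2hp^2M^2\|Y-X\|_2^2\big)\ \le\ \sqrt2 .
\]
The last step is Lemma \ref{lem:step}, which applies because $hM\le\frac15$ and $2hp^2M^2=\frac2{25hd}\le\frac1{12hd}$. Consequently
\[
P(\rho>e)=\E_Q[\rho\,\mathbf 1_{\rho>e}]\le e^{1-p}\,\E_Q[\rho^p]\le4e^{-p}.
\]
By the symmetry of $P$, the event $\rho(Y,Z,X)>e$ has the same probability.
\end{proof}

\section{Proof of the main theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\gamma$ and $p$ be as in Lemmas \ref{lem:gap} and \ref{lem:good}. Condition \eqref{eq:eta} gives $p\ge16L>1$. In particular $hM\le1$, so both lemmas apply, and $\gamma\le\frac15$.

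Write the density of $\mathcal L(X_0)$ with respect to $\pi$ as $1+f_0$, where $-1\le f_0\le\beta-1$. By reversibility, $\mathcal L(X_i)$ has density $1+f_i$, where $f_{i+1}=Kf_i$. Every $f_i$ has mean zero and takes values in $[-1,\beta-1]$. In particular $|f_i(y)-f_{i+1}(x)|\le\beta$ for all $x,y$. Since $\pi$ is stationary and $f_{i+1}(x)$ is the mean of $f_i$ under $K(x,\cdot)$,
\begin{align*}
\|f_i\|_\pi^2-\|f_{i+1}\|_\pi^2
&=\iint\big(f_i(y)-f_{i+1}(x)\big)^2\,\pi(\mathrm dx)K(x,\mathrm dy)\\
&\ge\frac1e\,\E_P\Big[\big(f_i(Y)-f_{i+1}(X)\big)^2\,\mathbf 1_G\Big]&&\text{by \eqref{eq:dom}}\\
&\ge\frac1e\Big(\gamma\,\|f_i\|_\pi^2-8\beta^2e^{-p}\Big)&&\text{by Lemmas \ref{lem:gap} and \ref{lem:good}.}
\end{align*}
Iterating from $\|f_0\|_\pi^2\le\beta^2$ gives, for every $i\ge0$,
\[
\|f_i\|_\pi^2\ \le\ \beta^2e^{-\gamma i/e}+\frac{8\beta^2e^{-p}}\gamma .
\]
Since $\gamma=\eta^2\psi_\pi^2/10$, the first term is at most $\epsilon^2$ when $i\ge60\,\eta^{-2}\psi_\pi^{-2}\log(\beta/\epsilon)$. For the second term, use $1/h=5pM\sqrt d$ and $pe^{-p}\le e^{-p/2}\le e^{-8L}$:
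\[
\frac{8\beta^2e^{-p}}\gamma=\frac{200\,\beta^2M\sqrt d}{\psi_\pi^2}\,pe^{-p}
\le\frac{200\,\beta^2M\sqrt d}{\psi_\pi^2}\Big(\frac{\epsilon\,\psi_\pi^2}{2\beta Md}\Big)^8\le\epsilon^2,
\]
where the last step uses $\epsilon\le\beta$ and $\psi_\pi^2\le M$. We conclude that
\[
\|\mathcal L(X_i)-\pi\|_{\mathrm{TV}}=\tfrac12\int|f_i|\dd\pi\le\tfrac12\|f_i\|_\pi\le\epsilon .\qedhere
\]
\end{proof}

\appendix

\section{The Maurey--Pisier and Cheeger inequalities}\label{app}

Both inequalities are classical, and so are the proofs recalled here.

\begin{lemma}[Maurey--Pisier inequality \cite{Pisier}]\label{lem:MP}
If $W\sim N(m,hI_d)$ and $F:\R^d\to\R$ has a Lipschitz gradient, then
\[
\E\,e^{F(W)-\E F(W)}\le\E\,e^{2h\|\nabla F(W)\|_2^2}.
\]
\end{lemma}

\begin{proof}
By translating and rescaling, assume $m=0$ and $h=1$. Let $W'$ be an independent copy of $W$, let $\omega:=\arccos0<2$, and put $W_t:=W\sin\omega t+W'\cos\omega t$. For each $t$, the vector $W_t\sim N(0,I_d)$ and its derivative $\dot W_t\sim N(0,\omega^2I_d)$ are independent. Two applications of Jensen's inequality give
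\[
\E\,e^{F(W)-\E F(W)}\le\E\,e^{F(W_1)-F(W_0)}\le\int_0^1\E\,e^{\nabla F(W_t)^\top\dot W_t}\dd t=\E\,e^{\omega^2\|\nabla F(W)\|_2^2/2}.\qedhere
\]
\end{proof}

\begin{lemma}[Cheeger's inequality \cite{Cheeger}; see also \cite{BH}]\label{lem:cheeger}
If $u:\R^d\to\R$ is bounded, Lipschitz and $C^1$, then $\frac14\psi_\pi^2\,\Var_\pi(u)\le\int\|\nabla u\|_2^2\dd\pi$.
\end{lemma}

\begin{proof}
Let $m$ be a median of $u$, and let $w$ be either $(u-m)_+^2$ or $(m-u)_+^2$. Since $u$ is continuous and $\pi$ is positive, $\pi(w\ge t)<\frac12$ for every $t>0$. Put $w_\delta(x):=\max_{\|y-x\|_2\le\delta}w(y)$, so that $\{w_\delta\ge t\}=\{w\ge t\}_\delta$. Dominated convergence, the layer-cake formula with Fatou's lemma, and \eqref{eq:iso} give in turn
\[
\int\|\nabla w\|_2\dd\pi=\lim_{\delta\downarrow0}\int\frac{w_\delta-w}\delta\dd\pi\ \ge\ \int_0^\infty\pi^+(\{w\ge t\})\dd t\ \ge\ \psi_\pi\int w\dd\pi .
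\]
Adding the two choices of $w$ yields $\psi_\pi\|u-m\|_\pi^2\le2\int|u-m|\,\|\nabla u\|_2\dd\pi$. The claim follows from Cauchy--Schwarz and $\Var_\pi(u)\le\|u-m\|_\pi^2$.
\end{proof}

\end{document}
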